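\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tabularx,booktabs}
\usepackage{a4wide}
\usepackage{hyperref}

\title{On Reachable Assignments in Cycles: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{construction}{Construction}
\newtheorem{example}{Example}

\newcommand{\ra}{\textsc{Reachable Assignment}}
\newcommand{\ro}{\textsc{Reachable Object}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Oh}{\mathcal{O}}

\begin{document}

\maketitle

\begin{abstract}
Indivisible objects can be redistributed without a central authority by letting their owners trade in pairs.
In \ra, each vertex of a graph is an agent who holds one object and has strict preferences over the objects.
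Two neighbors may swap their objects if both gain, and one has to decide whether such swaps can produce a given assignment.
M\"uller and Bentert showed that this can be decided in~$\Oh(n^3)$ time if the graph is a cycle with~$n$ vertices.
We give a short proof of their theorem whose only external ingredient is a linear-time algorithm for 2-SAT.
A brief additional argument lowers the running time on cycles to~$\Oh(n^2)$.
\end{abstract}

\section{Introduction}
Housing markets~\cite{SS74} are a basic model for reallocating indivisible resources: every agent brings one object to the market and hopes to leave with a better one.
Gourv\`es et al.~\cite{GLW17} proposed a decentralized variant in which the agents have strict preferences, form a social network, and trade only through swaps between neighbors that benefit both sides.
They asked whether a given assignment can arise in this way (\ra) and whether a given agent can obtain a given object (\ro).

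Gourv\`es et al.~\cite{GLW17} proved that \ra{} is NP-hard in general and polynomial-time solvable on trees.
Huang and Xiao~\cite{HX20} and Bentert et al.~\cite{BCFW19} independently solved \ro{} on paths by reducing it to 2-SAT.
Li et al.~\cite{LPS21} studied a model in which the agents move instead of the objects, and Ito et al.~\cite{Ito22} considered dichotomous preferences.
M\"uller and Bentert~\cite{MB20} showed that \ra{} on~$n$-vertex cycles is decidable in~$\Oh(n^3)$ time.
The difficulty on a cycle is that every object has two routes to its destination; Figure~\ref{fig:example} shows an instance.
The proof in the arXiv version of their paper, to which our comparisons refer, consists of 21 lemmas and five propositions.
It keeps a list of candidate partners for each object and each edge, prunes these lists with eight rules, and shows by counting that at most two undecided candidates remain in each list.

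\begin{figure}[t]
\centering
\begin{tabular}{l}
0: $3 \succ 1 \succ \fbox{0}$\\[2pt]
1: $0 \succ \fbox{1}$\\[2pt]
2: $4 \succ \fbox{2}$\\[2pt]
3: $2 \succ 4 \succ \fbox{3}$\\[2pt]
4: $1 \succ 3 \succ \fbox{4}$
\end{tabular}
\qquad
$\begin{array}{lr|rrrrr|rr}
\text{position} & -1 & 0 & 1 & 2 & 3 & 4 & 5 & 6\\
\hline
\text{initially} & -1 & 0 & 1 & 2 & 3 & 4 & 5 & 6\\
\text{swap over } \{3,4\} & -2 & 0 & 1 & 2 & 4 & 3 & 5 & 6\\
\text{swap over } \{0,1\} & -2 & 1 & 0 & 2 & 4 & 3 & 6 & 5\\
\text{swap over } \{4,0\} & 1 & -2 & 0 & 2 & 4 & 6 & 3 & 5\\
\text{swap over } \{2,3\} & 1 & -2 & 0 & 4 & 2 & 6 & 3 & 5
\end{array}$
\caption{Left: preference lists of five agents on a cycle, with the initial objects in boxes.
Right: four rational swaps after which all agents hold their favorite objects, shown on the unrolled cycle of Section~\ref{sec:prelim}.
Reading all numbers modulo~$5$ gives the assignments on the cycle.}
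\label{fig:example}
\end{figure}

We give a proof of this theorem that needs no candidate lists and no pruning.
It has three steps.
First, we unroll the cycle into a line, on which any two objects are swapped at most once.
The place of each swap is then given by a counter~$h$ of the objects that move clockwise.
Second, we show that a choice of directions leads to the target if and only if it satisfies two conditions.
Each involves only two objects at a time, except that it refers to~$h$.
Third, we show that once we know two objects that move in opposite directions in a solution, the value of~$h$ at any object is determined, up to a common additive constant, by the direction of that object alone.
Substituting these values into the two conditions and into the recurrence that defines~$h$ gives a 2-SAT formula.
This substitution is the main simplification: since the formula checks the recurrence itself, there is almost nothing to prove about its satisfying assignments.
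The proof is complete at the end of Section~\ref{sec:cycles}.
Section~\ref{sec:quadratic} then improves the running time on cycles to~$\Oh(n^2)$.

Several ideas come from earlier work, although we prove everything that we use about them.
From M\"uller and Bentert~\cite{MB20} we take the plan of guessing the first swap and choosing the directions by 2-SAT, as well as the formula for the number of clockwise objects (their Lemma~15).
Our Lemma~\ref{lem:delta} is an explicit form of the count in the proof of their Lemma~16.
On paths, the place of a swap was determined from the preferences by Bentert et al.~\cite[Lemma~2]{BCFW19} and by counting by Huang and Xiao~\cite[Lemma~8]{HX20}.
Unrolling is the standard passage from circular to affine permutations (see, e.\,g.,~\cite{EGTF14}).
The sorting argument in Proposition~\ref{prop:valid} goes back to Jerrum~\cite{Jer85} (see also~\cite[Lemma~2]{ZBSY14}) and takes the place of the greedy algorithms in~\cite{GLW17,MB20}.

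\section{Preliminaries and Preprocessing}\label{sec:prelim}
We write~$[a,b]$ for the set of integers~$i$ with~$a \le i \le b$.
There are~$n$ agents and~$n$ objects, and an \emph{assignment} is a bijection from the agents to the objects.
Every agent~$a$ has a \emph{preference list}, which is a strict linear order on some of the objects.
We write~$q \succ_a p$ if both objects are on this list and~$a$ prefers~$q$ to~$p$.
In a \emph{swap}, two adjacent agents exchange their objects.
It is \emph{rational} if each of them prefers the new object to the old one.
By transitivity, throughout a sequence of rational swaps,
\begin{equation}\label{eq:improve}
\text{an agent prefers each object it receives to all objects it held before.}
\end{equation}

\begin{center}
\begin{minipage}{0.95\textwidth}
\ra

\smallskip
\begin{tabularx}{\textwidth}{@{}lX@{}}
\textbf{Input:} & A graph on the agents, their preference lists, and two assignments~$\sigma_0$ and~$\sigma$.\\
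\textbf{Question:} & Does some sequence of rational swaps turn~$\sigma_0$ into~$\sigma$?
\end{tabularx}
\end{minipage}
\end{center}
If so, then we call~$\sigma$ \emph{reachable}.
From now on the graph is a cycle with agents~$0,\dots,n-1$ in clockwise order, and every object is named after its initial owner.
We tabulate the rank of each object in each list in~$\Oh(n^2)$ time, so that~$q \succ_a p$ can be tested in constant time.
We will use that the satisfiability of a 2-SAT formula can be decided in time linear in its number of variables and clauses~\cite{APT79}.

We \emph{unroll} the cycle as follows.
Every integer~$a$ is a \emph{position}, which stands for agent~$a \bmod n$.
Every integer~$p$ is also an \emph{object}, which stands for object~$p \bmod n$ and starts at position~$p$.
Preferences are read modulo~$n$.
A swap over the edge~$\{a,a+1\}$ exchanges the objects at positions~$a+jn$ and~$a+1+jn$ for all~$j \in \Z$ at once.
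Thus clockwise means to the right, object~$p+n$ is always~$n$ positions to the right of~$p$, and reducing modulo~$n$ recovers the process on the cycle.
Two facts are immediate.
\begin{itemize}
\item[(F1)] Two objects change their relative order only when they are exchanged with each other.
\item[(F2)] The sum of the positions of the objects~$0,\dots,n-1$ never changes, as each swap moves one of them a step to the right and another one a step to the left.
\end{itemize}

\section{A Cubic-Time Algorithm for \ra{} on Cycles}\label{sec:cycles}
The three steps of the proof take one subsection each.
Subsection~\ref{sec:directions} assigns directions to the objects, Subsection~\ref{sec:validity} characterizes the choices that lead to~$\sigma$, and Subsection~\ref{sec:sat} finds such a choice with 2-SAT.

\subsection{Swapping Directions on the Unrolled Cycle}\label{sec:directions}
For an object~$p$, let~$\tau(p)$ be the position in~$[p-n+1,p]$ that stands for its target agent~$\sigma^{-1}(p \bmod n)$.

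\begin{definition}
A \emph{selection} is a function~$\gamma\colon \Z \to \{0,1\}$ with period~$n$.
We call an object~$p$ \emph{clockwise} if~$\gamma(p)=1$ and \emph{counter-clockwise} otherwise.
Its \emph{destination} is
\[ t(p) := \tau(p) + n\gamma(p). \]
A sequence of swaps \emph{respects}~$\gamma$ if it moves clockwise objects only to the right and counter-clockwise objects only to the left.
The selection \emph{yields~$\sigma$} if some sequence of rational swaps respects it and leaves every object at its destination.
\end{definition}

Both~$\tau$ and~$t$ are bijections of~$\Z$, since they commute with adding~$n$ and permute the residues modulo~$n$.

\begin{observation}\label{obs:selection}
The assignment~$\sigma$ is reachable if and only if some selection yields~$\sigma$.
\end{observation}
\begin{proof}
If all objects are at their destinations, then the assignment is~$\sigma$.
Conversely, take a sequence of rational swaps that reaches~$\sigma$.
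By~\eqref{eq:improve}, no object returns to an agent, so no object turns around or makes~$n$ steps.
Hence each object~$p$ either moves only to the right and ends at~$\tau(p)+n$, or never moves to the right and ends at~$\tau(p)$.
Set~$\gamma(p) := 1$ in the first case and~$\gamma(p) := 0$ in the second.
\end{proof}

The \emph{counter} of a selection~$\gamma$ is the function~$h\colon \Z \to \Z$ given by
\begin{equation}\label{eq:counter}
h(0) = 0 \quad\text{and}\quad h(p+1) - h(p) = \gamma(p).
\end{equation}
For~$p<q$, the difference~$h(q)-h(p)$ is the number of clockwise objects in~$[p,q-1]$.

\begin{lemma}\label{lem:edge}
If a sequence of swaps respects~$\gamma$ and exchanges a clockwise object~$p$ with a counter-clockwise object~$q$, then it does so at the positions~$a$ and~$a+1$, where~$a = q - h(q) + h(p)$.
\end{lemma}
\begin{proof}
The two objects move towards each other, so~$p<q$.
By~(F1), the clockwise objects keep their relative order, and a clockwise object that is to the right of~$q$ stays to the right of~$q$.
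Hence the partners of~$q$, up to and including~$p$, are exactly the clockwise objects in~$[p,q-1]$, each of them once.
These~$h(q)-h(p)$ exchanges take~$q$ to position~$a$.
\end{proof}

\subsection{Valid Selections}\label{sec:validity}
Let~$\theta := \frac1n \sum_{p=0}^{n-1} (p - \tau(p))$.
This integer depends only on the instance, and every selection satisfies
\begin{equation}\label{eq:sum}
\sum_{p=0}^{n-1} \bigl(t(p) - p\bigr) = n \bigl(h(n) - h(0) - \theta\bigr).
\end{equation}

\begin{definition}
An \emph{inversion} of a selection~$\gamma$ is a pair~$(p,q)$ of objects with~$p<q$ and~$t(p)>t(q)$.
We call~$\gamma$ \emph{valid} if
\begin{itemize}
\item[\textup{(V1)}] $h(n) - h(0) = \theta$, and
\item[\textup{(V2)}] every inversion~$(p,q)$ satisfies~$\gamma(p)=1$, $\gamma(q)=0$, $q \succ_a p$, and~$p \succ_{a+1} q$, where~$a = q - h(q) + h(p)$.
\end{itemize}
\end{definition}

\begin{example}
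In Figure~\ref{fig:example}, the objects~$0,\dots,4$ have the destinations~$1,-1,3,5,2$, and~$\theta=3$ of them are clockwise.
Up to shifts by multiples of~$5$, the inversions are~$(3,4)$, $(0,1)$, $(3,6)$, and~$(2,4)$.
The corresponding values of~$a$ are~$3$, $0$, $4$, and~$2$.
\end{example}

\begin{proposition}\label{prop:valid}
A selection yields~$\sigma$ if and only if it is valid.
\end{proposition}
\begin{proof}
Suppose that~$\gamma$ yields~$\sigma$.
Then (V1) follows from~(F2) and~\eqref{eq:sum}.
By~(F1), the objects of an inversion~$(p,q)$ are exchanged at some point, with~$p$ moving right and~$q$ moving left.
This swap respects~$\gamma$ and is rational, so Lemma~\ref{lem:edge} gives~(V2).

Now suppose that~$\gamma$ is valid.
Call two objects \emph{unsorted} if the one that is currently further left has the larger destination.
Starting from~$\sigma_0$, we swap two adjacent unsorted objects as long as there are any.
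All shifted copies of such a pair are unsorted as well, so by~(F1) no pair ever becomes unsorted.
Hence every pair that we exchange was unsorted at the start, that is, it is an inversion.
By~(V2), our sequence respects~$\gamma$.
By Lemma~\ref{lem:edge} and~(V2), all of its swaps are then rational, and so it ends by~\eqref{eq:improve}.

At the end, mapping each position to the destination of the object at that position gives an increasing bijection of~$\Z$, that is, a translation.
Thus there is a constant~$c$ such that every object~$p$ is at position~$t(p)+c$.
By~(F2), \eqref{eq:sum}, and~(V1), we have~$c=0$.
\end{proof}

\subsection{Reduction to 2-SAT}\label{sec:sat}
Only the counter keeps (V1) and~(V2) from being constraints on two directions at a time.
We next show that in a valid selection, the difference~$h(q)-h(p)$ for objects of opposite directions can be read off from the instance.

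For~$p \le q < p+n$, let~$e(p,q)$ be the largest~$b \in [p, \min\{q, \tau(p)+n\}]$ with~$q \succ_b p$, or let~$e(p,q) := p$ if there is no such~$b$.
Set
\begin{equation}\label{eq:delta}
\delta(p,q) :=
\begin{cases}
q - e(p,q) & \text{if } \tau(p)+n > \tau(q),\\
\theta - \bigl|\{ r \in [q-n,p-1] \mid \tau(r) < \tau(p) \}\bigr| & \text{otherwise.}
\end{cases}
\end{equation}
We extend~$\delta$ to all pairs of integers by~$\delta(p,q+jn) := \delta(p,q) + j\theta$ for~$j \in \Z$.
The function~$\delta$ does not depend on a selection, and each of its values can be computed in~$\Oh(n)$ time.

\begin{lemma}\label{lem:delta}
If~$\gamma$ is valid, $\gamma(p)=1$, and~$\gamma(q)=0$, then~$h(q)-h(p) = \delta(p,q)$.
\end{lemma}
\begin{proof}
By~(V1), adding~$n$ to~$q$ adds~$\theta$ to both sides, so we may assume that~$p<q<p+n$.

Suppose first that~$\tau(p)+n > \tau(q)$, which means that~$(p,q)$ is an inversion.
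By Proposition~\ref{prop:valid}, some sequence of rational swaps respects~$\gamma$ and brings all objects to their destinations.
By~(F1) and Lemma~\ref{lem:edge}, it exchanges~$p$ and~$q$ at the positions~$a = q-h(q)+h(p)$ and~$a+1$.
Thus~$p \le a < \min\{q,t(p)\}$ and~$q \succ_a p$.
Every position~$b \in [a+1, \min\{q,t(p)\}]$ holds~$q$ at some time before this exchange and~$p$ at some time after it, so~$p \succ_b q$ by~\eqref{eq:improve}.
Hence~$a = e(p,q)$, which is the claim.

Otherwise, $\tau(p) \le \tau(q-n)$.
By~(V2), no inversion consists of two objects of the same direction, so~$\tau$ is increasing on the objects of each direction.
Let~$r \in [q-n,p-1]$.
If~$r$ is clockwise, then~$\tau(r) < \tau(p)$.
If~$r$ is counter-clockwise, then~$\tau(r) \ge \tau(q-n) \ge \tau(p)$.
The set in~\eqref{eq:delta} therefore consists of the clockwise objects in~$[q-n,p-1]$, and its size is~$h(p) - h(q-n) = h(p) - h(q) + \theta$.
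\end{proof}

Given one clockwise object~$x$ and one counter-clockwise object~$y$, we can thus compare the counter at any object with the counter at~$x$ or at~$y$.
This leads to the following formula.

\begin{construction}\label{con:formula}
Let~$x$ and~$y$ be objects.
The formula~$\phi(x,y)$ has the variables~$\gamma(0),\dots,\gamma(n-1)$, so its truth assignments are the selections.
With the abbreviation
\[
g(p) :=
\begin{cases}
\delta(x,p) & \text{if } \gamma(p)=0,\\
\delta(x,y) - \delta(p,y) & \text{if } \gamma(p)=1,
\end{cases}
\]
it consists of the following constraints.
\begin{itemize}
\item[\textup{(C0)}] For~$0 \le p < 3n$: $g(p+1) - g(p) = \gamma(p)$.
\item[\textup{(C1)}] $g(n) - g(0) = \theta$.
\item[\textup{(C2)}] For~$0 \le p < q \le 3n$: if~$t(p)>t(q)$, then~$\gamma(p)=1$, $\gamma(q)=0$, $q \succ_a p$, and~$p \succ_{a+1} q$, where~$a = q - g(q) + g(p)$.
\end{itemize}
\end{construction}

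Both~$g(p)$ and~$t(p)$ depend only on the variable~$\gamma(p \bmod n)$.
Each constraint therefore involves at most two variables, and we write it as at most four clauses, one for each violating choice of their values.
Computing the two possible values of~$g(p)$ for all~$p \in [0,3n]$ takes~$\Oh(n^2)$ time, after which each constraint takes constant time.
So~$\phi(x,y)$ is a 2-SAT formula that can be built and solved in~$\Oh(n^2)$ time.

\begin{proposition}\label{prop:formula}
Every selection that satisfies~$\phi(x,y)$ is valid.
Every valid selection with~$\gamma(x)=1$ and~$\gamma(y)=0$ satisfies~$\phi(x,y)$.
\end{proposition}
\begin{proof}
By~\eqref{eq:counter}, the constraints~(C0) say that~$g-h$ is constant on~$[0,3n]$.
When this holds, (C1) is~(V1), and (C2) is~(V2) for the inversions within~$[0,3n]$.
These inversions suffice.
Indeed, (V2) is invariant under shifting~$p$ and~$q$ by~$n$, so we may assume~$p \in [0,n-1]$, and then~$q-n < t(q) < t(p) \le p+n$ gives~$q<3n$.

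Hence~$\gamma$ satisfies~$\phi(x,y)$ if and only if~$\gamma$ is valid and~$g-h$ is constant on~$[0,3n]$.
If~$\gamma$ is valid, $\gamma(x)=1$, and~$\gamma(y)=0$, then Lemma~\ref{lem:delta} gives~$g(p) = h(p)-h(x)$ for all~$p$, so~$g-h$ is constant.
\end{proof}

The theorem of M\"uller and Bentert follows.

\begin{theorem}\label{thm:cubic}
\ra{} on cycles with~$n$ vertices can be decided in~$\Oh(n^3)$ time.
\end{theorem}
\begin{proof}
We accept if and only if~$\sigma=\sigma_0$ or one of the~$n$ formulas~$\phi(x,x+1)$ with~$x \in [0,n-1]$ is satisfiable.
This takes~$\Oh(n^3)$ time.
If one of the formulas is satisfiable, then~$\sigma$ is reachable by Propositions~\ref{prop:formula} and~\ref{prop:valid} and Observation~\ref{obs:selection}.
Conversely, if~$\sigma \ne \sigma_0$ is reachable, then some selection~$\gamma$ yields~$\sigma$ and is therefore valid.
The first swap of a corresponding sequence exchanges two objects~$x \in [0,n-1]$ and~$x+1$.
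Thus~$\gamma(x)=1$ and~$\gamma(x+1)=0$, and~$\gamma$ satisfies~$\phi(x,x+1)$ by Proposition~\ref{prop:formula}.
\end{proof}

\section{A Quadratic-Time Algorithm for \ra{} on Cycles}\label{sec:quadratic}
Proposition~\ref{prop:formula} does not require~$x$ and~$y$ to take part in the first swap.
Choosing them more carefully saves a factor of~$n$.

\begin{theorem}\label{thm:quadratic}
\ra{} on cycles with~$n$ vertices can be decided in~$\Oh(n^2)$ time.
\end{theorem}
\begin{proof}
Let~$\sigma \ne \sigma_0$.
If~$\tau(i) > \tau(i+1)$ for some~$i \in [0,n-1]$, then (V2) forces~$\gamma(i) \ne \gamma(i+1)$ in every valid selection.
It then suffices to solve~$\phi(i,i+1)$ and~$\phi(i+1,i)$.

Otherwise, $\tau$ is an increasing bijection of~$\Z$, so~$\tau(p) = p-\theta$ for all~$p$, with~$\theta \in [1,n-1]$.
In other words, $\sigma$ is a rotation of~$\sigma_0$, and every object has to move.
The mirror image of the instance is a rotation as well.
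We run the following procedure on both, so we only need to look for a valid selection~$\gamma$ with~$\gamma(0)=1$.
Let~$k := n-\theta$.
The first case of~\eqref{eq:delta} always applies and~$\tau(p)+n = p+k$, so each value of~$\delta$ now takes~$\Oh(k)$ time.
We will try at most~$n/k$ formulas~$\phi(0,y)$ and spend~$\Oh(nk)$ time on each.

By~(V1), there are~$k$ counter-clockwise objects~$q$ in~$[0,n-1]$, and~$q-h(q)$ numbers them from~$0$ to~$k-1$.
By Lemma~\ref{lem:delta}, each of the~$k$ disjoint sets
\[ Y_j := \{ q \in [0,n-1] \mid q - \delta(0,q) = j \}, \qquad j \in [0,k-1], \]
thus contains a counter-clockwise object.
We compute these sets in~$\Oh(nk)$ time and let~$y$ range over a smallest one, which has at most~$n/k$ elements.

Similarly, $h$ numbers the clockwise objects in~$[0,n-1]$ from~$0$ to~$\theta-1$.
If~$\gamma(y)=0$, then by Lemma~\ref{lem:delta} each of the~$\theta$ disjoint sets
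\[ Z_j := \{ p \in [0,n-1] \mid \delta(0,y) - \delta(p,y) = j \}, \qquad j \in [0,\theta-1], \]
contains a clockwise object.
We may therefore discard~$y$ if some~$Z_j$ is empty, and otherwise fix~$\gamma(p)=1$ whenever~$Z_j = \{p\}$.
At most~$n-\theta=k$ of these nonempty sets have more than one element, so at most~$n-(\theta-k) = 2k$ variables remain free.
Since~$\tau$ is increasing, a constraint~(C2) holds trivially if~$\gamma(q)=1$.
We generate only the other~$\Oh(nk)$ constraints of~$\phi(0,y)$, solve them with the fixed values in~$\Oh(nk)$ time, and accept if they are satisfiable.
By Proposition~\ref{prop:formula}, we accept only if a valid selection exists, and we do accept if there is one with~$\gamma(0)=1$.
\end{proof}

\section{Conclusion}
We gave a short proof that \ra{} with strict preferences can be decided in~$\Oh(n^3)$ time on cycles, and we improved the bound to~$\Oh(n^2)$.
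The latter is linear in the input size when every agent ranks all objects.
The proof rests on the fact that objects moving in the same direction keep their order, so that a single counter locates every swap.
M\"uller and Bentert~\cite{MB20} suggested graphs of bounded feedback edge number as the next case to study.
Our argument does not cover these graphs, and it would be interesting to know whether a bounded number of such counters suffices for them.

\end{document}
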